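# Tight Welfare Guarantees: Truthful Auctions with Submodularity over Continuous Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

In an auction with *interdependent values*, what a bundle is worth to one bidder depends on the private signals of all bidders. The standard assumption for approximating welfare is *submodularity over signals* (SOS), which is the weak DR property of continuous submodular functions. Eden, Feldman, Fiat, Goldner and Karlin gave a truthful 4-approximation for combinatorial auctions whose SOS valuations are also *separable*. They asked whether separability is necessary, whether 4 can be improved, and how the ratio grows when submodularity holds only up to a factor $d$. We answer these questions in their model of multi-dimensional signals: i) without separability, the optimal ratio for $n$ bidders is exactly $n$, even for DR-submodular valuations; ii) with separability, it is exactly 4; iii) for separable $d$-SOS valuations, it is exactly $4\sqrt d$, attained by sampling bidders at one of two rates. The lower bounds apply to all randomized mechanisms that are truthful in expectation, whatever their running time.

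## 1 Introduction

Bidders often hold information that matters to their rivals. One firm's survey of an oil field changes what the field is worth to every other firm (Milgrom and Weber, 1982). In such markets, welfare generally cannot be maximized truthfully, so one looks for classes of valuations in which it can be approximated.

Eden et al. (2019) identified such a class. A valuation is SOS if raising one signal has less effect when the other signals are higher. For combinatorial auctions, they proved a ratio of 4 under the further assumption that a bidder's own signal enters her value additively. Their lower bound, with or without this separability assumption, is 2.

SOS is the weak DR property by which Bian et al. (2017) characterize submodularity on products of intervals. We use their theory in two ways. First, weak DR constrains only the signs of mixed differences, so an arbitrary small perturbation can be hidden inside a strictly submodular function. We hide one that forces bidders toward incompatible allocations. Second, DR-submodular functions are concave along non-negative directions. An approximate form of this concavity determines how many bidders a mechanism should sample.

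Section 3 develops these tools. Section 4 finds the optimal ratio for separable valuations. Section 5 contains the main result: without separability, no truthful mechanism has a better worst-case ratio than serving one random bidder. Section 6 gives examples, and Table 1 summarizes the bounds.

| Valuations | Earlier lower bound | Earlier upper bound | This work |
|---|---|---|---|
| Combinatorial, SOS | $2$ | $n$ | $n$ |
| Combinatorial, separable SOS | $2$ | $4$ | $4$ |
| Combinatorial, separable $d$-SOS | $\Omega(\sqrt d)$ | $O(d)$ | $4\sqrt d$ |
| Single-parameter, $d$-SOS | $\Omega(\sqrt d)$ | $O(d)$ | $\Theta(\sqrt d)$ |

*Table 1: Optimal ratios of truthful mechanisms. The number of items is unrestricted, and so is $n$ in the last three rows.*

## 2 Background and related work

**Interdependent values.** Dasgupta and Maskin (2000) and Jehiel and Moldovanu (2001) showed that multi-dimensional signals obstruct efficiency. One reason is that a bidder's allocation can hardly depend on information that does not affect her own values. Proposition 4 is a finite version of that observation. Jehiel et al. (2006) proved that, for generic valuations over public outcomes, only constant deterministic rules are ex post implementable. Auctions are not generic in their sense (Bikhchandani, 2006), and their theorem does not bound the welfare of lotteries.

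**Approximation under SOS.** The mechanism of Eden et al. (2019) discards a random half of the bidders and uses their signals to run a VCG auction among the rest. A similar partition appears in impartial selection (Alon et al., 2011). We retain their mechanism and payments and change the sampling rate. For one item, the ratio has been improved to 2 for binary signals (Amer and Talgam-Cohen, 2021) and to 3.315 in general (Lu et al., 2022). A constant ratio for one item is possible even with private valuation functions (Eden et al., 2023). For non-separable combinatorial valuations, Eden et al. (2019) treat scalar signals, with ratios that grow with the number of signal values. We know of no earlier super-constant lower bound for randomized mechanisms under SOS.

**Continuous submodularity.** The relation between submodularity and decreasing differences goes back to Topkis (1978). We use the characterizations of Bian et al. (2017). Their concavity property extends the corresponding property of multilinear extensions (Calinescu et al., 2011).

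**Notation.** There are $n\ge2$ bidders and finitely many items. For each nonempty bundle $T$, bidder $i$ has a private signal $s_{iT}$ in a compact interval starting at 0. Write $s_T=(s_{1T},\dots,s_{nT})$. Her value $v_{iT}(s_T)\ge0$ is a publicly known function, nondecreasing in every signal and strictly increasing in her own. The empty bundle has value 0.

A mechanism maps reported signals to payments and a lottery over assignments of disjoint bundles. Let $x_{iT}(s)$ be the probability that $i$ receives $T$, and let $U_i(s)$ be her expected value minus payment under truthful reports. The mechanism is *truthful* (ex post, in expectation) if no bidder gains by lying when the others tell the truth. Equivalently, whenever $s$ and $s'$ differ only in the signals of $i$,

$$U_i(s')\ \ge\ U_i(s)+\sum_T x_{iT}(s)\,\big[v_{iT}(s'_T)-v_{iT}(s_T)\big].\tag{1}$$

It is *universally truthful* if it is a distribution over deterministic truthful mechanisms. It is an *$\alpha$-approximation* if, at every profile, its expected welfare is at least $1/\alpha$ times the optimum. Our mechanisms are universally truthful and individually rational. Our lower bounds use no incentive constraint other than (1).

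## 3 Characterizations of valuations and truthful rules

Let $f$ be a nondecreasing function on a product of intervals, and let $e_j$ be the $j$-th unit vector.

**Definition 1 (SOS).** For $d\ge1$, the function $f$ is *$d$-SOS* if

$$f(z'+\delta e_j)-f(z')\ \le\ d\,\big[f(z+\delta e_j)-f(z)\big]$$

whenever $z\le z'$, $z_j=z'_j$, $\delta\ge0$, and all four points lie in the domain. It is *SOS* if this holds with $d=1$. It is *strong SOS* if it holds with $d=1$ even without the requirement $z_j=z'_j$.

**Definition 2 (Separability).** A valuation is *separable* if $v_{iT}(s_T)=h_{iT}(s_{iT})+g_{iT}(s_{-i,T})$.

SOS and strong SOS are the weak DR and DR properties, respectively. Propositions 1 and 2 of Bian et al. (2017) therefore read as follows.

**Proposition 1 (Bian et al.).** *A function is SOS if and only if it is submodular. It is strong SOS if and only if it is submodular and concave in each coordinate separately.*

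This lets us design valuations on a grid and obtain strong SOS by respacing the grid. Lu et al. (2022) give a related reduction for one item. Proofs for this and the following sections are in the appendices.

**Proposition 2.** *Let $f\ge0$ be defined on $\prod_j\{0,\dots,h_j\}$. Suppose its first differences are positive and its mixed second differences are nonpositive. After an increasing relabeling of each coordinate, $f$ extends to a continuous, strictly increasing, strong SOS function on a box.*

The next statement is the approximate concavity that we need.

**Proposition 3.** *Fix a $d$-SOS function $f\ge0$, a point $z$ and an index $i$. Keep $z_i$, keep every other coordinate independently with probability $q$, and set the remaining coordinates to zero. Let $\varphi(q)$ be the expected value of $f$. Then*

$$0\le\varphi'(q')\le d\,\varphi'(q)\qquad\text{for }0\le q\le q'\le1.$$

Both lower bounds use auctions in which the winners must agree on a common *project* from a finite set $\Omega$, where $|\Omega|\ge3$. Form a graph on the pairs $(i,\omega)$, joining $(i,\omega)$ to $(k,\omega')$ when $i\ne k$ and $\omega\ne\omega'$. The items are the edges. The bundle $T_{i\omega}$ consists of the edges at $(i,\omega)$. These bundles are distinct, and for $i\ne k$ the bundles $T_{i\omega}$ and $T_{k\omega'}$ are disjoint exactly when $\omega=\omega'$.

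For $T=T_{i\omega}$, call $\theta_{i\omega}=s_{iT}$ an *own signal* of $i$. For $k\neq i$, call $\sigma_{ki\omega}=s_{kT}$ a *side signal* of $k$. Given a continuous valuation $f$, bidder $i$ values this bundle at

$$v_{i\omega}=f\big(\theta_{i\omega},(\sigma_{ki\omega})_{k\ne i}\big).$$

All other values are $v_{iT}=\kappa s_{iT}$, where $\kappa>0$ serves only to ensure strict monotonicity. We call this a *project instance*.

Fix a finite set of own-signal values, all below the top of their interval, and a finite set of side-signal values. A *grid profile* takes its own and side signals from these sets and has all other signals equal to zero.

**Proposition 4.** *Suppose a project instance has a truthful $\alpha$-approximation for every $\kappa>0$. Then there are numbers $x_{i\omega}(s)\ge0$ and $U_i(s)$, indexed by grid profiles, with these properties:*

- **(F)** $\sum_\omega\max_i x_{i\omega}(s)\le1$.
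- **(I)** *$x_{i\omega}(s)$ does not depend on the side signals of bidder $i$.*
- **(T)** *If $s,s'$ differ only in the own signals of $i$, then* $U_i(s')\ge U_i(s)+\sum_\omega x_{i\omega}(s)[v_{i\omega}(s')-v_{i\omega}(s)]$.
- **(W)** $\sum_{i,\omega}x_{i\omega}(s)v_{i\omega}(s)\ge\alpha^{-1}\max_\omega\sum_i v_{i\omega}(s)$.

For $L\subseteq\Omega$, we write $x_i(L)=\sum_{\omega\in L}x_{i\omega}$.

## 4 Maximizing welfare with separable valuations

The following bound sets the target for the mechanism.

**Theorem 1.** *For every $d\ge1$ and $\alpha<4\sqrt d$, some combinatorial auction with separable $d$-SOS valuations has no truthful $\alpha$-approximation. For $d=1$, the valuations can be linear.*

In the hard instance, each bidder knows one coordinate of the best project. By (I), a mechanism can use that knowledge or serve that bidder, but it can rarely do both.

Algorithm 1 meets this bound. It samples either about half of the bidders or all but about a $1/(2\sqrt d)$ fraction of them. Put $b=1-1/(2\sqrt d)$.

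> **Algorithm 1: Two-rate sampling**
>
> 1. Choose $q\in\{1/2,\,b\}$ by a fair coin. Put each bidder in the sample $A$ independently with probability $q$. Sampled bidders receive and pay nothing.
> 2. For $i\notin A$, let $w_{iT}$ be $v_{iT}$ evaluated with all signals of bidders outside $A\cup\{i\}$ set to zero.
> 3. Assign disjoint bundles $(T_i)_{i\notin A}$ maximizing $\sum_{i\notin A}w_{iT_i}$. Break ties in a fixed order.
> 4. Let $W_{-i}$ be the maximum in Step 3 with bidder $i$ omitted. Charge each $i\notin A$
> $$\big[v_{iT_i}(s_{T_i})-w_{iT_i}\big]+W_{-i}-\sum_{k\notin A\cup\{i\}}w_{kT_k}.$$

The two rates cover complementary cases. If the large sample misses much of a bidder's value, then $\varphi$ is steep near 1. Proposition 3 then forces $\varphi$ to grow early, so the small sample does well.

**Theorem 2 (Approximation guarantee).** *For separable $d$-SOS valuations, Algorithm 1 is a universally truthful, individually rational $4\sqrt d$-approximation.*

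In a *single-parameter* auction, each bidder has one signal and one value for being served. The feasible sets of winners form a downward-closed family. Here separability is unnecessary.

**Corollary 1.** *Every single-parameter auction with $d$-SOS valuations has a universally truthful, individually rational $4\sqrt d$-approximation.*

Eden et al. (2019) proved that randomized truthful mechanisms need ratio $\Omega(\sqrt d)$ even for one item. The optimal single-parameter ratio is thus $\Theta(\sqrt d)$.

**Time complexity.** Algorithm 1 solves at most $n+1$ winner-determination problems, as the VCG auction does.

## 5 Maximizing welfare with non-separable valuations

Choose a uniformly random bidder and give her, for free, her favorite bundle under the reported signals. This is a universally truthful $n$-approximation for arbitrary valuations. Submodularity alone permits no improvement.

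**Theorem 3.** *For every $n\ge2$ and $\alpha<n$, some combinatorial auction with $n$ bidders and strong SOS valuations has no truthful $\alpha$-approximation.*

We give each bidder a list of valuable projects, containing a small hidden sublist. Her incentives force nearly all of her valuable allocation into that sublist. The other bidders' allocations cannot depend on where it lies, so they rarely agree with hers.

**The valuation.** Fix an integer $Q\ge3$, which will be large, and set

$$a=nQ^3,\qquad P=Q^Q,\qquad J=3aPQ,\qquad H=JP,\qquad M=32aQ^3H^2,\qquad K=Q^M.$$

For $c\in\{0,\dots,Q-1\}$, let $\operatorname{dig}_c(\theta)=\lfloor\theta/Q^c\rfloor\bmod Q$. Each of these digit functions has period dividing $P$. Own signals have levels $0,\dots,(Q+1)H+1$, and side signals have levels $0,\dots,Q-1$. With $S$ denoting the sum of the $n-1$ side signals, define

$$f(\theta,\sigma)=a\theta+QS\,(4QH-2\theta-S)+\operatorname{dig}_{S\bmod Q}(\theta).\tag{2}$$

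We call $S\bmod Q$ the *color* of the project for this bidder. The quadratic term is submodular enough to absorb the digit term. Put $V=aQH$.

**Lemma 1.** *The function (2) satisfies the hypotheses of Proposition 2. Its first differences in $\theta$ are at most $2a$, and*

$$a\theta\le f(\theta,\sigma)\le a\theta+5V/Q.$$

We extend $f$ by Proposition 2 and continue to refer to signals by their integer levels. Grid profiles use every level except the top own-signal level.

**The signals.** Let $\Omega=\{1,\dots,K\}^n$. Independently for each bidder $i$, do the following.

1. Choose a uniformly random chain $\{1,\dots,K\}=R_{i,0}\supset R_{i,1}\supset\dots\supset R_{i,M}$ with $|R_{i,r}|=Q^{M-r}$. Let $\ell_i(t)=\max\{r:t\in R_{i,r}\}$.
2. Independently for each $t$, choose shares $(\sigma_{ki}(t))_{k\ne i}$ uniformly from $\{0,\dots,Q-1\}^{n-1}$, subject to their sum being $\ell_i(t)$ modulo $Q$. Set $\sigma_{ki\omega}=\sigma_{ki}(\omega_i)$. This is ordinary additive secret sharing.
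3. Choose $r_i\in\{0,\dots,M-1\}$ and $u_i\in\{0,\dots,H-1\}$ uniformly and independently. Define the list, hidden sublist and own signals by

$$L_i=\{\omega:\omega_i\in R_{i,r_i}\},\qquad F_i=\{\omega:\omega_i\in R_{i,r_i+1}\},\qquad \theta_{i\omega}=(QH+u_i)\,\mathbf 1[\omega\in L_i].$$

In the next two lemmas, $x$ is any rule supplied by Proposition 4, and expectations are over these signals.

**Lemma 2 (A bidder concentrates on her sublist).** *For every $i$, $\ \mathbb E\,x_i(L_i\setminus F_i)\le5/Q$.*

The reason is that the change in utility as $u_i$ varies reveals the probability assigned to each color. Utility is bounded and monotone in $r_i$, so these probabilities usually change little over $Q$ consecutive values of $r_i$. Over those same values, the color of $L_i\setminus F_i$ runs through all $Q$ possibilities.

**Lemma 3 (The other bidders miss it).** *For $k\ne i$, $\ \mathbb E\,x_k(F_i)\le1/Q$.*

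Together with (F), these lemmas show that at most $1+O(n^2/Q)$ bidders receive a project on their list, in expectation. The optimum gives such a project to all $n$ bidders.

**Free disposal.** Theorems 1 and 3 remain valid if bidders may discard items and take their best sub-bundle. A mechanism can do the discarding itself, using the reported signals. This preserves welfare and truthful utilities, and does not increase the utility of any lie.

## 6 Examples of valuations

**Resale values.** Suppose a bidder's value is a nonnegative linear combination of her own estimate and the other estimates. This is separable SOS. Theorem 1 shows that even these valuations can force a ratio arbitrarily close to 4.

**Reinforcing evidence.** Let $v_{iT}=h(s_{iT})+\psi(\sum_{k\ne i}s_{kT})$, where $c\le\psi'\le dc$ for some $c>0$. Favorable reports may reinforce each other, but the valuation is separable $d$-SOS. Theorem 2 applies, and the proof of Theorem 1 shows that it is tight for this family.

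**Nearly separable values.** In (2), every first difference in the own signal lies in $[a(1-3/Q),\,a(1+3/Q)]$. The other signals therefore change its marginal effect by a factor of only $1+O(1/Q)$. An arbitrarily small departure from separability, measured in this way, raises the worst-case ratio from at most 4 to $n$.

## 7 Conclusion

For combinatorial auctions with multi-dimensional signals, the optimal truthful ratio is $n$ under SOS and $4\sqrt d$ under separable $d$-SOS. Strengthening weak DR to DR improves neither the ratio $n$ nor the separable ratio 4.

The proof of Theorem 3 uses exact truthfulness and a number of items doubly exponential in $Q\log Q$. It does not settle the restricted cases of scalar signals or unit-demand bidders. The best constant for single-parameter SOS auctions is also not determined here.

# Appendix

## A Proofs of the characterizations

### A.1 Proof of Proposition 2

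Choose $\mu>0$ and $\Lambda\ge1$ so that all first differences lie in $[\mu,\Lambda\mu]$. In each coordinate, place level 0 at the origin and put distance $\Lambda^t$ between levels $t$ and $t+1$. Interpolate multilinearly in each cell.

On the $t$-th interval of coordinate $j$, the slope is $\Lambda^{-t}$ times the multilinear interpolant of the corresponding first differences. Those differences are nonincreasing in every other coordinate, and interpolation preserves monotonicity. Integrating the slope gives SOS.

The slope lies in $[\mu\Lambda^{-t},\mu\Lambda^{1-t}]$. It is therefore positive, and at least the slope on the next interval. The extension is strictly increasing and coordinate-wise concave. By Proposition 1, it is strong SOS. ∎

### A.2 Proof of Proposition 3

For a set $A$ of indices other than $i$, let $g(A)$ be the value of $f$ when exactly the coordinates in $A\cup\{i\}$ are kept. Differentiating the multilinear extension gives

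$$\varphi'(q)=\sum_{j\ne i}\mathbb E\big[g(A_q\cup\{j\})-g(A_q\setminus\{j\})\big],$$

where $A_q$ is sampled at rate $q$. Every term is nonnegative. Couple the samples so that $A_q\subseteq A_{q'}$, and apply Definition 1 to each term. ∎

### A.3 Proof of Proposition 4

Fix a large integer $N$ and put $\tau=N^{-2}$. Let $\Delta>0$ be the minimum of

$$f(\theta+(j+1)\tau,\sigma)-f(\theta+j\tau,\sigma)$$

over grid values $(\theta,\sigma)$ and $0\le j<N$. Let $h$ bound all signals. Take a truthful $\alpha$-approximation for $\kappa=\min(1,\Delta)/(2hN)$.

Add independent uniform noise from $\{0,\tau,\dots,(N-1)\tau\}$ to every own signal of a grid profile $s$. Let $x^N_{i\omega}(s)$ be the resulting average probability that $i$ receives $T_{i\omega}$. Let $U_i^N(s)$ be her average utility.

For different $\omega$, the events that some bidder $i$ receives $T_{i\omega}$ are disjoint. Thus $x^N$ satisfies (F). By uniform continuity of $f$, averaging (1) gives (T) with error $o(1)$ as $N\to\infty$. The other bundles contribute at most $n\kappa h=o(1)$ to welfare, so (W) also holds with error $o(1)$.

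For (I), fix $i,\omega$, and everything except the side signals of $i$ and the noise on $\theta_{i\omega}$. When this noise is $j\tau$, with $0\le j\le N$, let $m_j^-$ and $m_j^+$ be the minimum and maximum of $x_{iT_{i\omega}}$ over the grid values of her side signals. Take profiles $s,s'$ attaining $m_j^+$ and $m_{j+1}^-$. Adding (1) in both directions gives

$$\sum_T\big[x_{iT}(s')-x_{iT}(s)\big]\big[v_{iT}(s'_T)-v_{iT}(s_T)\big]\ge0.$$

Her value for $T_{i\omega}$ rises by at least $\Delta$. Every other value of hers changes by at most $\kappa h$. Hence

$$m_j^+\le m_{j+1}^-+2\kappa h/\Delta\le m_{j+1}^-+1/N.$$

Telescoping gives $\sum_{j<N}(m_j^+-m_j^-)\le2$. Changing her side signals therefore changes $x^N_{i\omega}$ by at most $2/N$.

Finally, subtract from $U_i^N(s)$ its value when her own signals are replaced by a fixed reference vector. This does not affect (T), and (1) makes the resulting numbers uniformly bounded. There are finitely many grid profiles, so a subsequence of $(x^N,U^N)$ converges. Its limit has all four properties. ∎

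## B Proofs for separable valuations

### B.1 Proof of Theorem 1

Define

$$\psi(q)=\begin{cases}4q,&0\le q\le1/2,\\ 1/(1-q),&1/2\le q\le b,\\ 2\sqrt d+4d(q-b),&b\le q\le1.\end{cases}$$

The linear pieces are tangents to the convex function $1/(1-q)$. Therefore

$$4\le\psi'\le4d,\qquad (1-q)\psi(q)\le1,\qquad \psi(1)=4\sqrt d.$$

Use the project instance with $\Omega=\{1,\dots,K\}^n$, for a large integer $K$. Signals lie in $[0,1]$, and

$$f(\theta,\sigma)=\theta+\psi\Big(\frac1n\sum_k\sigma_k\Big).$$

This valuation is separable and $d$-SOS, and it is linear when $d=1$. Suppose a truthful $\alpha$-approximation exists for every $\kappa>0$, and apply Proposition 4.

Choose $t\in\Omega$ uniformly. Set all own signals to 0 and put $\sigma_{ki\omega}=\mathbf 1[\omega_k=t_k]$. The project $t$ has welfare $n\psi(1-1/n)$.

Suppose $\omega$ agrees with $t$ in $qn$ coordinates. The bidders with $\omega_i\ne t_i$ have total value $n(1-q)\psi(q)\le n$ for it. By (F), the pairs $(i,\omega)$ with $\omega_i\ne t_i$ contribute at most $n$ to welfare.

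By (I), $x_{i\omega}$ does not depend on $t_i$. Consequently,

$$\mathbb E\sum_\omega x_{i\omega}\mathbf 1[\omega_i=t_i]\le1/K.$$

The remaining pairs thus contribute at most $n\psi(1)/K$ in expectation. Property (W) gives

$$\alpha\ \ge\ \frac{\psi(1-1/n)}{1+\psi(1)/K}.$$

The right side tends to $4\sqrt d$ as $n,K\to\infty$. This contradicts $\alpha<4\sqrt d$. ∎

### B.2 Proof of Theorem 2

**Incentives.** Fix $A$. Sampled bidders have utility zero whatever they report. For $i\notin A$, her report affects neither $W_{-i}$ nor the weights of the other unsampled bidders. By separability, it does not affect $v_{iT}(s_T)-w_{iT}$ for any $T$.

Her utility from an assignment $(T_k)$ is therefore

$$\sum_{k\notin A}w_{kT_k}-W_{-i},$$

with the weights evaluated at the true signals. A truthful report maximizes this expression. The maximum is nonnegative, because she can be assigned the empty bundle.

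**Welfare.** Fix an optimal assignment $(T_i^*)$. Let $\varphi_i$ be the function in Proposition 3 for $v_{iT_i^*}$, and put $\varphi=\sum_i\varphi_i$. The optimal welfare is $\varphi(1)$.

True values dominate the weights, and Step 3 could give $T_i^*$ to every unsampled bidder. So the expected welfare at rate $q$ is at least $(1-q)\varphi(q)$.

Since $\varphi(0)\ge0$, some $q_0\le1/2$ satisfies $\varphi'(q_0)\le2\varphi(1/2)$. Proposition 3 gives $\varphi'\le2d\,\varphi(1/2)$ on $[b,1]$. Hence

$$\varphi(1)\le\varphi(b)+\sqrt d\,\varphi(1/2)=4\sqrt d\cdot\frac{(1-b)\varphi(b)+\frac12\varphi(1/2)}2.$$

The last fraction is at most the expected welfare of Algorithm 1. ∎

### B.3 Proof of Corollary 1

Run Steps 1–3 over feasible sets of winners. Downward closure ensures that the welfare proof in B.2 applies, and that proof did not use separability.

Fix $A$ and the other reports. Raising the signal of $i\notin A$ raises only her weight, so a winner remains a winner. If she wins, charge the infimum of $v_i(t,s_{-i})$ over her winning reports $t$. Otherwise charge nothing. Winning types have value at least this price, and losing types have value at most this price. The mechanism is therefore truthful and individually rational for every $A$. ∎

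## C Proofs for non-separable valuations

### C.1 Proof of Lemma 1

We have $0\le S<nQ\le H$, and the digit term lies in $[0,Q-1]$.

Every mixed second difference of the quadratic term in (2) equals $-2Q$. The digit term contributes at most $2(Q-1)$. Thus all mixed second differences are negative.

A first difference in $\theta$ lies between $a-2nQ^2-Q>0$ and $a+Q\le2a$. A first difference in a side signal is at least

$$Q(4QH-2\theta-2S-1)-(Q-1)>0,$$

since $\theta\le(Q+1)H+1$ and $S<H$.

Finally, the quadratic term lies between 0 and $4nQ^3H=4V/Q$, and the digit term is at most $V/Q$. ∎

### C.2 Proof of Lemma 2

Fix $i$ and all random choices except $(r_i,u_i)$. This fixes all side signals and the own signals of the other bidders. Write

$$L(r)=\{\omega:\omega_i\in R_{i,r}\}.$$

For integers $0\le r\le M$ and $0\le u\le H$, let $U(r,u)$ and $x_\omega(r,u)$ be her utility and allocation at own signals $(QH+u)\mathbf 1[\omega\in L(r)]$.

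By (2), her value for $\omega$ at own signal $\theta$ is

$$\text{constant}+a_\omega\theta+\operatorname{dig}_{c(\omega)}(\theta),\qquad 0<a_\omega\le a,$$

where $c(\omega)$ is the color. Define

$$D(r,u)=\sum_{\omega\in L(r)}a_\omega x_\omega(r,u),\qquad y_c(r,u)=\sum_{\substack{\omega\in L(r)\\ c(\omega)=c}}x_\omega(r,u),\qquad Y_{r,c}=\frac1H\sum_{u=0}^{H-1}y_c(r,u).$$

Then $0\le D\le a$ and $\sum_cY_{r,c}\le1$. Every project in $L(r)\setminus L(r+1)$ has color $r\bmod Q$. It therefore suffices to show

$$\frac1M\sum_{r=0}^{M-1}Y_{r,\,r\bmod Q}\le\frac5Q.\tag{3}$$

Properties (T) and (F) imply that utility is nondecreasing in the vector of her values, and 1-Lipschitz in its maximum norm. Thus $U$ is nonincreasing in $r$, and Lemma 1 gives

$$|U(r,u')-U(r,u)|\le2a|u'-u|,\qquad U(0,u)-U(M,u)\le2a(Q+1)H.\tag{4}$$

Since $P$ divides $QH$, property (T) also gives

$$U(r,u')-U(r,u)\ \ge\ D(r,u)(u'-u)+\sum_c y_c(r,u)\big[\operatorname{dig}_c(u')-\operatorname{dig}_c(u)\big].\tag{5}$$

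**Step 1: removing the linear term.** For $0\le z<P$, let $\bar U_r(z)$, $\bar D_r(z)$ and $\bar y_{r,c}(z)$ be the averages over $u=z+Pj$, $0\le j<J$. Put

$$\lambda_r=\frac{U(r,H)-U(r,0)}H.$$

Adding $P$ changes none of the digits in (5). Applying (5) in both directions gives

$$P\,D(r,u)\le U(r,u+P)-U(r,u)\le P\,D(r,u+P).$$

Sum this over $u=z+Pj$ with $0\le j\le J-2$:

$$H\bar D_r(z)-aP\ \le\ U(r,z+H-P)-U(r,z)\ \le\ H\bar D_r(z).$$

By (4), the middle expression is within $2aP$ of $H\lambda_r$. Consequently,

$$|\bar D_r(z)-\lambda_r|\le\frac{3aP}{H}=\frac1{PQ}.\tag{6}$$

**Step 2: recovering the color probabilities from utility.** Let $Z_c$ be the set of $z\in\{0,\dots,P-1\}$ with $\operatorname{dig}_c(z)\le Q-2$. For $z\in Z_c$, adding $Q^c$ increases digit $c$ by one and changes no other digit.

Apply (5) in both directions between $z+Pj$ and $z+Q^c+Pj$. Average over $j$ and use (6):

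$$\bar y_{r,c}(z)-\frac1Q\ \le\ \bar U_r(z+Q^c)-\bar U_r(z)-\lambda_rQ^c\ \le\ \bar y_{r,c}(z+Q^c)+\frac1Q.$$

Define

$$\Gamma_{r,c}=\frac1P\sum_{z\in Z_c}\big[\bar U_r(z+Q^c)-\bar U_r(z)-\lambda_rQ^c\big].$$

The set $Z_c$ omits a $1/Q$ fraction of the residues, and $0\le\bar y_{r,c}\le1$. Therefore

$$Y_{r,c}-\frac2Q\ \le\ \Gamma_{r,c}\ \le\ Y_{r,c}+\frac1Q.\tag{7}$$

The quantity $\Gamma_{r,c}$ depends only on $U(r,\cdot)$. Since $Q^c\le H$,

$$|\Gamma_{r,c}-\Gamma_{r',c}|\le4\max_u|U(r,u)-U(r',u)|.\tag{8}$$

**Step 3: averaging along the chain.** For $0\le t<M/Q$, put

$$E_t=\sum_{u=0}^H\big[U(Qt,u)-U(Qt+Q,u)\big].$$

All summands are nonnegative. Telescoping and (4) give $\sum_tE_t\le8aQH^2$. By the choice of $M$, the average of $4E_t$ is at most $1/Q$.

For $r=Qt+c$ with $0\le c<Q$, monotonicity in $r$ gives

$$\max_u|U(r,u)-U(Qt,u)|\le E_t.$$

Combining (7) and (8),

$$Y_{Qt+c,\,c}\le Y_{Qt,\,c}+\frac3Q+4E_t.$$

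Average over $c$, using $\sum_cY_{Qt,c}\le1$, and then over $t$. This proves (3). ∎

### C.3 Proof of Lemma 3

Condition on $r_i$, $u_i$, $R_{i,r_i}$, and all shares $\sigma_{li}(\cdot)$ with $l\notin\{i,k\}$. Also condition on all choices made in Steps 1–3 for bidders other than $i$. This fixes every signal except some side signals of $k$. By (I), it fixes $x_k$.

Given any chain $(R_{i,r})_r$, the shares that omit bidder $k$ are independent and uniform. They therefore carry no information about the chain. Under our conditioning, $R_{i,r_i+1}$ is still a uniformly random subset containing a $1/Q$ fraction of $R_{i,r_i}$.

Each project thus belongs to $F_i$ with conditional probability at most $1/Q$. Since $x_k(\Omega)\le1$, the claim follows. ∎

### C.4 Proof of Theorem 3

By Lemma 1 and Proposition 2, the project instance has strong SOS valuations for every $\kappa>0$. Suppose it always has a truthful $\alpha$-approximation, and take the rule from Proposition 4.

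The sets $G_i=F_i\setminus\bigcup_{k\ne i}F_k$ are pairwise disjoint. By (F), $\sum_i x_i(G_i)\le1$. Moreover,

$$x_i(L_i)\le x_i(G_i)+x_i(L_i\setminus F_i)+\sum_{k\ne i}x_i(F_k).$$

Lemmas 2 and 3 now give

$$\mathbb E\sum_i x_i(L_i)\le1+\frac{5n+n(n-1)}Q.$$

By Lemma 1 and the definition of the own signals,

$$V\,\mathbf 1[\omega\in L_i]\ \le\ v_{i\omega}\ \le\ V\Big(\mathbf 1[\omega\in L_i]+\frac6Q\Big).$$

The expected welfare is therefore at most $V\big(1+(n^2+10n)/Q\big)$.

The intersection $\bigcap_iL_i=\prod_iR_{i,r_i}$ is always nonempty. Every project in it has welfare at least $nV$. Property (W) yields

$$\alpha\ \ge\ \frac{n}{1+(n^2+10n)/Q}.$$

For any fixed $\alpha<n$, this fails when $Q$ is sufficiently large. For that $Q$ and some $\kappa>0$, the instance has no truthful $\alpha$-approximation. ∎
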